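# Rate-Optimal Recovery of Superimposed Chirps in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a sum of $K$ chirps $A_k(x)\exp(\mathbf i\lambda\varphi_k(x))$, or of its real part, from $N$ samples in white noise. The amplitudes and phases have Hölder regularity $s$, and the base frequency $\lambda$ may be as large as $N$. For one chirp and $2\le s\le3$, Candès showed that multiscale chirplets come within a factor $\log N$ of the minimax risk, using about $N^{4/3}$ operations for complex signals.

We construct a randomized estimator which attains the minimax risk within a constant factor, for any fixed $K$. It adapts to $\lambda$ and to $s$ in any prescribed interval $[s_0,S]\subset(1,\infty)$. The components may cross, vanish or cancel, and real signals need no additional hypothesis. When $S<13/4$, the estimator is computed in $O(N)$ operations. For larger $S$ the cost is polynomial in $N$, with an explicit exponent that does not depend on $K$.

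**Keywords.** Chirps, Minimax Rates, Adaptive Estimation, Greedy Pursuit, Randomized Algorithms, Oracle Inequalities.

## 1 Introduction

Let $f$ be an unknown function on $[0,1]$, observed through

$$y_t=f_t+z_t,\qquad f_t=f(t/N),\qquad t=0,\dots,N-1. \tag{1.1}$$

Here $N$ is a power of two and $z$ is Gaussian white noise with known level $E|z_t|^2=\sigma^2$. An estimator is judged by

$$MSE(\hat f,f)=N^{-1}E\|\hat f-f\|^2, \tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm of the vector of samples.

### 1.1 Classes of Superimposed Chirps

For $s>1$ put $n=\lceil s\rceil-1$. A function $g$ belongs to $\text{Hölder}^s(R)$ if $|g|\le R$ and $|g^{(n)}(x)-g^{(n)}(x')|\le R|x-x'|^{s-n}$ on $[0,1]$. For $1\le\lambda\le N$, let $\mathcal F_K(s;\lambda,R)$ consist of the sums

$$f(x)=\sum_{k=1}^KA_k(x)\,e^{\mathbf i\lambda\varphi_k(x)},\qquad A_k,\varphi_k\in\text{Hölder}^s(R), \tag{1.3}$$

with real phases and possibly complex amplitudes.

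In the *complex problem* the signal is (1.3) and the noise is circular complex Gaussian. In the *real problem* the signal is the real part of (1.3) and the noise is real. The class $\text{Chirp}(s;\lambda,R)$ of Candès [5] corresponds to $K=1$, a real amplitude, and the further restriction $|\varphi'|\le\pi$.

### 1.2 Earlier Work

The closest result is [5, Theorems 3.1–3.5]. For one chirp and $2\le s\le 3$, it gives a lower bound of order $\lambda^{2/(2s+1)}N^{-2s/(2s+1)}$ and an adaptive upper bound larger by a factor $\log N$. The fast estimator there costs $O(N^{4/3}\log N)$ operations. For real chirps it needs a lower bound on $|\varphi'|$ and a boundary condition; without these, the upper bound rests on a combinatorial search. Section 8.1 of [5] asks for methods that handle superpositions, and for algorithms of minimal complexity.

Chains of chirplets were later used for detection [6, 7], and Helgason [15] developed them for estimation. To our knowledge, the estimation guarantees in this line of work again concern a single chirp and carry a logarithmic factor. Adaptive filtering [16, 19] needs no separation between components, but its local models are built from pure tones and its bounds contain logarithms. Chirplet transforms have also been used to separate crossing components [9, 10], under assumptions that keep them apart in frequency or in chirp rate. Our aim is to recover the sum, and we make no such assumption.

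### 1.3 Optimal Behavior

We prove that a single estimator obeys

$$\sup_{\mathcal F_K(s;\lambda,R)}MSE(\hat f,f)\asymp\lambda^{\frac2{2s+1}}N^{-\frac{2s}{2s+1}}, \tag{1.4}$$

and that no estimator does better. The table compares this with the fast estimator of [5].

| | Candès [5] | This paper |
|---|---|---|
| Ratio to the minimax risk | $O(\log N)$ | $O(1)$ |
| Regularity | $[2,3]$ | any $[s_0,S]\subset(1,\infty)$ |
| Components | one | any fixed number |
| Real signals | extra hypotheses | no extra hypothesis |
| Operations for $2\le s\le3$ | $O(N^{4/3}\log N)$ | $O(N)$, randomized |

If computation is ignored, rates free of logarithms can be sought through the general theory of entropy and model selection [2, 23]. The substance of our result is that the exact rate is reached at a cost proportional to that of writing down the estimate.

### 1.4 Ingredients

Three ideas are combined.

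First, each selected phase carries an amplitude with many degrees of freedom, so the logarithmic price of selecting the phase is absorbed in the variance. The same mechanism underlies block thresholding [4, 14].

Second, on a short window the phases are found greedily. The procedure descends from matching pursuit [17], from local re-optimization in coherent dictionaries [13], and from the treatment of clustered frequencies in [8]. Its analysis uses a stability lemma which survives cancellation between components.

Third, the full dictionary is searched on only a few random windows. The other windows search near what was found, on compressed data. As in Clarkson's sampling arguments [11], a component that is missed can matter on only a few windows. The compression is the Taylor expansion device of [1], and the local fits are assembled by best-basis pruning [12].

### 1.5 Organization of the Paper

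Section 2 defines the chirplet spaces. Section 3 describes the estimator and states the theorems. Section 4 counts operations. Sections 5, 6 and 7 prove the oracle inequalities, the upper bound and the lower bound. Section 8 discusses limitations and a further question from [5]. The Appendix proves the stability lemma.

## 2 Chirplets with Piecewise Polynomial Amplitudes

### 2.1 Scales

Fix design parameters $K\ge1$, $1<s_0\le2$, $S\ge3$ and $\varepsilon>0$. The letters $C,c$ denote positive constants depending only on these. Statements are made for $N$ large. In the risk bounds, the threshold on $N$ may also depend on $R$ and $\sigma$, but never on $s$, $\lambda$ or $f$.

Put $d=\lceil S\rceil$, $\gamma=(2S+1)/3$ and $c_0=1/(9\gamma)$. For a small $\delta>0$, let $M$ be the power of two in $[N^\delta,2N^\delta)$, and set

$$\Delta=M^{d+1},\qquad b=M\Delta^{Kd},\qquad \beta=\frac1{Mb},\qquad \ell_0=M^2b\Delta. \tag{2.1}$$

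These are powers of $M$ whose exponents depend only on $K$ and $d$. We can therefore take $\delta$ so small that

$$\ell_0^2\le N^{c_0(s_0-1)}. \tag{2.2}$$

Section 4 places one more restriction on $\delta$, again in terms of the design parameters only. Note that $\ell_0\ge\max(M^{19},M^{S+1})$.

### 2.2 Chirplet Spaces

Write $\mathrm e(x)=e^{2\pi\mathbf ix}$. A *window* is a dyadic interval of integers $I=\{t_I,\dots,t_I+\ell-1\}$ with $\ell_0\le\ell\le N$. It is divided into $M$ *cells* of equal length.

**Definition 2.1** *A label on $I$ is a vector $a\in\mathbb Z^d$ with $0\le a_1<\ell$ and $\sum_{j\ge2}j|a_j|\le\beta\ell$. Its phase is*

$$q_a(t)=\sum_{j=1}^da_j\Big(\frac{t-t_I}\ell\Big)^j .$$

*Its slope is $a_2$, and its channel is $\lfloor a_1/(\beta\ell)\rfloor$, taken modulo $1/\beta$. The distance between labels $a,a'$ is the largest of $\operatorname{dist}(a_1-a_1',\ell\mathbb Z)$ and $|a_j-a_j'|$, $j\ge2$.*

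Thus channels are frequency bands of width $\beta$, the same for all window lengths. Moreover,

$$|q_a'(t)-a_1/\ell|\le\beta,\qquad t_I\le t\le t_I+\ell. \tag{2.3}$$

Let $r=d+\lceil1/\delta\rceil$. For a set $\mathcal A$ of labels, $V(I,\mathcal A)$ is the span of the vectors

$$1_J(t)\Big(\frac{t-t_J}{|J|}\Big)^i\mathrm e(q_a(t)),\qquad a\in\mathcal A,\quad J\text{ a cell of }I,\quad0\le i\le r, \tag{2.4}$$

where $t_J$ is the first point of $J$. We write $\Phi_{\mathcal A}$ for the matrix with these columns. The space $V'(I,\mathcal A)$ is defined likewise with a larger degree $r'$, and $\Pi_a$ is the orthogonal projection onto $V'(I,\{a\})$.

### 2.3 Stability

The matrix $\Phi_{\mathcal A}$ may be very badly conditioned. The next lemma, proved in the Appendix, holds regardless.

**Lemma 2.2** *There is a constant $r'\ge r$ such that, for all sets $\mathcal A,\mathcal B$ of at most $2K$ labels on a window $I$:*

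*(i) every nonzero $u\in V(I,\mathcal A)$ obeys $\max_{a\in\mathcal A}\|\Pi_au\|\ge c\|u\|$;*

*(ii) if $\mathcal A$ and $\mathcal B$ are at distance greater than $\Delta$, then for $u\in V'(I,\mathcal A)$ and $v\in V'(I,\mathcal B)$,*

$$|\langle u,v\rangle|\le\eta\|u\|\|v\|,\qquad\eta=CM^{-1/d}.$$

## 3 Main Result

The real part of (1.3) belongs to $\mathcal F_{2K}(s;\lambda,R)$. It is therefore enough to estimate (1.3) under either kind of noise; in the real problem we double $K$ and take the real part at the end. In describing the estimator we divide the data by $\sigma$, so that the noise level is one. Put

$$C_0=\sqrt{2K(r'+1)}+\sqrt2,\qquad\tau=3(2C_0+1),\qquad C_1=4C_0^2+1 .$$

### 3.1 Pursuit on a Window

Let $\mathcal N$ be a set of labels on $I$. The *fit over $\mathcal N$* is the vector $\Phi_{\mathcal A}\theta$ obtained by minimizing

$$\|y-\Phi_{\mathcal A}\theta\|_I^2+N^{-1}\|\theta\|^2 \tag{3.1}$$

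over $\theta$ and over $\mathcal A\subset\mathcal N$ with $|\mathcal A|\le K$. The fit over the empty set is zero.

The *pursuit in a set $\mathcal Q$ of labels* starts from $\mathcal N_0=\emptyset$ and repeats the following for $i=0,\dots,K-1$.

1. Compute the fit $\hat g_i$ over $\mathcal N_i$.
2. Maximize $\|\Pi_a(y-\hat g_i)\|$ over $a\in\mathcal Q$. If the maximum exceeds $\tau\sqrt M$, call the maximizer a *hit*.
3. Let $\mathcal N_{i+1}$ consist of the labels of $\mathcal Q$ within distance $\Delta$ of $\mathcal N_i$ or of the hit, if there is one.

The pursuit returns $\mathcal N_K$, the fit $\hat g_K$ over $\mathcal N_K$, and the *score* $\|y-\hat g_K\|_I^2-\|y\|_I^2$. Ties are broken by a fixed rule. Observe that $|\mathcal N_i|\le C\Delta^d$.

We allow small computational errors. A pursuit is *accurate* if each fit minimizes (3.1) to within $1$, and if the statistics in step 2 and the score are computed to within $1$.

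### 3.2 Probing, Tracking and Selection

We make one *run* for each power $\nu$ of $M$ with $N^{c_0}\le\nu\le(N/\ell_0)^{1/2}$. There are at most $1/\delta$ runs, and (2.2) gives

$$\nu\ge\nu^{s_0-1}\ge\ell_0^2. \tag{3.2}$$

A run divides the data into $\nu$ *sections* of length $N/\nu$ and uses windows of length $\ell_0\le\ell\le N/\nu^2$. Set

$$\Lambda=M\min\{N,(M^4\nu^2)^\gamma\},\qquad\Gamma=2+\Lambda\nu^{-5}.$$

The dictionary of a window is

$$\mathcal D(I)=\{a\in\mathbb Z^d:\ 0\le a_1<\ell,\ \ |a_j|\le\Lambda(\ell/N)^j\text{ for }j\ge2\}.$$

Its elements are labels, since $\sum_{j\ge2}j|a_j|\le d^2M\ell/\nu^2\le\beta\ell$.

**Algorithm.** In each run and each section, begin with an empty list of channels. Perform Steps 1–3 for $\ell=\ell_0,2\ell_0,\dots,N/\nu^2$, in this order.

- **Step 1 (probing).** Draw $\ell_0N/(\nu^2\ell)$ windows of length $\ell$ from the section, independently and uniformly. On each, carry out the pursuit in $\mathcal D(I)$ exactly, and collect the labels of $\mathcal N_K$.
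- **Step 2 (pooling).** Add the channels of the collected labels to the list. Let $\mathcal S$ be the set of integers within $\Gamma$ of a slope collected at the present length. If the list has more than $2K$ distinct channels, or if $|\mathcal S|>M\Delta\Gamma$, stop work on this section, keeping earlier results.
- **Step 3 (tracking).** On every window $I$ of length $\ell$ in the section, carry out the pursuit in $\mathcal Q(I)$ by the method of Section 4.1. Here $\mathcal Q(I)$ consists of the labels of $\mathcal D(I)$ whose slope is in $\mathcal S$ and whose channel is in the list or adjacent to a member of it. The resulting fit is a *candidate* on $I$.

The zero vector, with score zero, is also a candidate on every window. After all runs, choose a partition of $\{0,\dots,N-1\}$ into windows, and one candidate on each, so as to minimize

$$\sum_I\big(\text{score on }I+C_1M\big). \tag{3.3}$$

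The estimate $\hat f$ is the resulting vector, with each entry projected onto the disc of radius $N$.

### 3.3 Main Results

Define

$$\rho_N=\big(R(1+\lambda R)\big)^{\frac2{2s+1}}\Big(\frac{\sigma^2}N\Big)^{\frac{2s}{2s+1}},\qquad\kappa(S)=1-\frac3{2(2S+1)}+\sum_{j\ge2}\Big(1-\frac{3j}{2S+1}\Big)_+ .$$

Arithmetic on real numbers, comparisons, elementary functions and uniform random draws each count as one operation.

**Theorem 3.1** *For $s_0\le s\le S$, $1\le\lambda\le N$ and $N$ large, the minimax risk over $\mathrm{Chirp}(s;\lambda,R)$, and hence over $\mathcal F_K(s;\lambda,R)$, is at least $c\rho_N$ in both the real and the complex problem.*

**Theorem 3.2** *The estimator of Section 3.2 uses no knowledge of $s$, $\lambda$ or $R$, and has the following properties in both problems.*

*(a) For every $R,\sigma>0$ there is $N_0$ such that, for all $N\ge N_0$, $s\in[s_0,S]$ and $\lambda\in[1,N]$,*

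$$\sup_{\mathcal F_K(s;\lambda,R)}MSE(\hat f,f)\le C\rho_N. \tag{3.4}$$

*The expectation is over the noise and the draws.*

*(b) For all data and all draws, the number of operations is $O(N)$ if $S<13/4$, and $O(N^{\kappa(S)+\varepsilon})$ otherwise.*

Theorem 3.1 is the lower bound of [5] with the dependence on $R$ and $\sigma$ made sharp. Theorem 3.2 is the main result. For illustration, $\kappa(4)=7/6$, so adaptation up to $s=4$ is still cheaper than the $N^{4/3}$ operations used in [5] for $s\le3$.

## 4 Computational Complexity of the Search

### 4.1 Tracking on Compressed Data

Put $n_j=\max(1,\Lambda\nu^{-2j})$. For $j\ge2$, the coordinate $a_j$ takes at most $3n_j$ values in $\mathcal D(I)$.

**Lemma 4.1** *After $O(N)$ preliminary operations per run, Step 3 can be performed on a window of length $\ell$ in at most $C(\ell/M)\,\Gamma\prod_{j=3}^dn_j$ operations. If $\max_t|y_t|\le N$, the pursuit is accurate.*

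**Proof of Lemma.** Cut each section into blocks of $b$ samples. Every cell is a union of blocks. Let $i_0=\lceil20/\delta\rceil$. When a channel with left endpoint $\omega$ is first needed in a section, tabulate

$$\sum_{0\le v<b}y_{t+v}\,\mathrm e(-\omega v)\,(v/b)^j,\qquad0\le j\le r'+di_0, \tag{4.1}$$

for all block origins $t$ in the section. For each pair of channels in use, also tabulate $\sum_v\mathrm e((\omega'-\omega)v)(v/b)^j$. By Step 2, at most $6K$ channels are ever needed in a section. The tables therefore cost $O(N)$ per run. So does the computation of orthonormal polynomials of degree at most $r'$ on a cell of each length.

The pursuit depends on the data only through sums

$$\sum_{t\in J}P(t)\,y_t\,\mathrm e(-q_a(t))\qquad\text{and}\qquad\sum_{t\in J}P(t)\,\mathrm e(q_{a'}(t)-q_a(t)). \tag{4.2}$$

Here $J$ is a cell and $P$ is a polynomial of degree at most $2r'$ with $|P|\le1$ on $J$. We extend the range of $j$ in the tables by $r'$ to accommodate this degree.

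Let $a$ lie in the channel with left endpoint $\omega$. On a block with origin $t$, write

$$q_a(t+v)=q_a(t)+\omega v+\chi(v/b).$$

Then $\chi$ is a polynomial of degree at most $d$ whose coefficients are affine in $a_1$. By (2.3), $|\chi|\le2\beta b=2/M$ on $[0,1]$. Truncating the exponential series of $\mathrm e(-\chi)$ at order $i_0$ causes an error of at most $CN^{-20}$.

After truncation, the block contributes to the first sum in (4.2) the factor $\mathrm e(-q_a(t))$ times a combination of the numbers (4.1). For fixed $a_2,\dots,a_d$, the coefficients of this combination are polynomials in $a_1$ of degree at most $i_0$. At $t=t_I+pb$, the factor $\mathrm e(-q_a(t))$ depends on $a_1$ only through $\mathrm e(-a_1pb/\ell)$. Consequently, one sum costs $O(|J|/b)$, and $i_0+1$ fast Fourier transforms of length $\ell/b$ give the sums for all $a_1$ in the channel. The second sum in (4.2) is handled in the same way for each fixed $a'$.

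A fit examines $O(\Delta^{Kd})$ sets $\mathcal A$. For each, (3.1) splits into $M$ problems of bounded dimension, which together cost $O(\ell/b)$. A maximization over $\mathcal Q(I)$ costs at most

$$C\cdot M\Delta\Gamma\prod_{j=3}^dn_j\cdot M(\ell/b)\log N .$$

Since $M^2\Delta\log N\le\Delta^{Kd}=b/M$, the stated count follows.

Finally suppose $\max_t|y_t|\le N$. On a cell, the minimizer of (3.1) is $\theta=(G+N^{-1}\mathrm{Id})^{-1}w$, where $G$ is a Gram matrix and $\|w\|\le CN^2$. The inverse has norm at most $N$. The errors in $G$ and $w$ are $O(N^{-19})$ and $O(N^{-18})$. Thus $\|\theta\|\le CN^3$, and the error in $\theta$ is $O(N^{-15})$. After summing over cells, all criteria, statistics and scores have error $O(N^{-1})$. ∎

### 4.2 Proof of Theorem 3.2(b)

Put $Z=\nu^{-1}\prod_{j=2}^dn_j$. Using ordinary fast Fourier transforms on each zero-padded cell, one probe costs at most

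$$C\Delta^{Kd}\ell+CM\ell\log N\prod_{j=2}^dn_j\le Cb\,\ell\,\nu Z .$$

A run makes at most $\ell_0N/(\nu\ell)$ probes of length $\ell$, for a total of $Cb\ell_0NZ$ per length. Step 2 is done by sorting and merging intervals, at no greater cost.

For tracking, we have $\Gamma\prod_{j\ge3}n_j\le3+3Z$. Indeed, if $\Lambda\le\nu^5$ then $\Gamma\le3$ and $n_j=1$ for $j\ge3$; otherwise $\Gamma\le3n_2/\nu$. By Lemma 4.1, tracking costs at most $CN(1+Z)/M$ per length. There are at most $\log_2N$ lengths, so a run costs at most $CN(1+\ell_0^2Z)$.

Write $\nu^2=N^\mu$, so that $\gamma\mu\ge2/9$. Then $Z\le M^{d(1+4\gamma)}N^{\zeta(\mu)}$, where

$$\zeta(\mu)=-\frac\mu2+\sum_{j\ge2}\big(\min(1,\gamma\mu)-j\mu\big)_+ .$$

This function equals $\gamma\mu(\kappa-1)$ for $\mu\le1/\gamma$ and decreases afterwards. Hence

$$\ell_0^2Z\le CN^{C'\delta+\max\{\kappa-1,\ \frac29(\kappa-1)\}},$$

where $C'$ depends only on $K$ and $S$. For $3\le S\le4$ we have $\kappa=2-15/(4S+2)$, which is less than one when $S<13/4$. In that case we require $C'\delta\le\frac29(1-\kappa)$. Otherwise we require $C'\delta\le\varepsilon$.

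Each window has a bounded number of candidates, so (3.3) is minimized in $O(N)$ operations by pruning the dyadic tree from the leaves. Evaluating the selected fits takes $O(1)$ operations per sample. ∎

*Remark.* Probing every window gives a deterministic estimator for which (3.4) still holds, since no window is then lost in the sense of Section 6.3. The term $-\mu/2$ disappears from $\zeta$, and for $S=3$ the cost becomes $O(N^{8/7+\varepsilon})$.

## 5 Oracle Inequalities

In Sections 5 and 6 the noise level is one. The amplitudes then belong to $\text{Hölder}^s(R_1)$ with $R_1=R/\sigma$.

### 5.1 Control of the Noise

Consider all spaces

$$W=V'(I,\mathcal A)+1_I\cdot V'(I',\mathcal A'),\qquad I\subset I',\quad|\mathcal A|,|\mathcal A'|\le K .$$

There are at most $N^C$ of them, each of dimension at most $2K(r'+1)M$. By Gaussian concentration, the projection of $z$ onto a given $W$ has norm greater than $C_0\sqrt M$ with probability at most $e^{-M}$. Let $\Omega$ be the event that $\max_t|z_t|\le N/2$ and

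$$|\langle z,v\rangle|\le C_0\sqrt M\,\|v\|\qquad\text{for all }W\text{ and all }v\in W. \tag{5.1}$$

Then $P(\Omega^c)\le N^{-3}$. On $\Omega$ we have $\max_t|y_t|\le N$, so every pursuit is accurate.

### 5.2 The Pursuit

**Theorem 5.1** *Suppose that on a window $I$,*

$$f=\sum_{k\in E}g_k+h,\qquad|E|\le K,\qquad g_k=\Phi_{\{a^k\}}\theta_k,\qquad a^k\in\mathcal Q,\qquad\sum_k\|\theta_k\|\le\sqrt N .$$

*Put $\xi=\sqrt M+\|h\|$, and write $g_U=\sum_{k\in U}g_k$. On $\Omega$, an accurate pursuit in $\mathcal Q$ has these properties.*

*(a) There is $U\subset E$ such that $a^k\in\mathcal N_K$ for all $k\in U$, and $\|f-g_U\|_I\le C\xi$.*

*(b) $\|\hat g_K-f\|_I\le C\xi$.*

*(c) If $\|h\|\le\sqrt M$, every label of $\mathcal N_K$ is within $2K\Delta$ of some $a^k$.*

**Proof of Theorem.** All vectors are restricted to $I$. Put $w=h+z$. By (5.1), $|\langle w,v\rangle|\le C_0\xi\|v\|$ whenever $v\in V'(I,\mathcal A)$ and $|\mathcal A|\le2K$.

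Let $E_i=\{k\in E:a^k\in\mathcal N_i\}$; these sets increase with $i$. Put $u_i=g_{E\setminus E_i}$ and $v_i=\hat g_i-g_{E_i}$, so that $y-\hat g_i=u_i-v_i+w$. The vector $g_{E_i}$ competes in the fit over $\mathcal N_i$ with a penalty of at most one. Hence $\|u_i-v_i+w\|^2\le\|u_i+w\|^2+2$, which gives

$$\|v_i\|^2\le2|\langle u_i,v_i\rangle|+2C_0\xi\|v_i\|+2. \tag{5.2}$$

*(a)* If $E_K=E$, take $U=E$. Otherwise $|E_K|<K$, so $E_{i+1}=E_i\neq E$ for some $i<K$. For this $i$, the labels $a^k$ with $k\notin E_i$ lie in $\mathcal Q\setminus\mathcal N_{i+1}$. They are therefore farther than $\Delta$ from $\mathcal N_i$, and from the hit if there is one. The labels of $v_i$ lie in $\mathcal N_i$, so Lemma 2.2(ii) and (5.2) give

$$\|v_i\|\le2\eta\|u_i\|+C\xi .$$

Let $X$ be the computed maximum in step 2. Lemma 2.2(i) gives

$$X\ge(c-2\eta)\|u_i\|-C\xi .$$

If there is no hit, $X\le\tau\sqrt M$. If there is one, Lemma 2.2(ii) gives $X\le3\eta\|u_i\|+C\xi$. Since $\eta\to0$, in both cases $\|u_i\|\le C\xi$. Take $U=E_i$.

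*(b)* The vector $g_U$ competes in the fit over $\mathcal N_K$. Thus (5.2) holds with $g_{E\setminus U}$ and $\hat g_K-g_U$ in place of $u_i$ and $v_i$. The Cauchy–Schwarz inequality gives $\|\hat g_K-g_U\|\le C\xi$, and (b) follows from (a).

*(c)* At stage $i$, the vector $u=g_E-\hat g_i$ lies in $V(I,\mathcal A)$ for a set $\mathcal A\subset\mathcal N_i\cup\{a^k:k\in E\}$ of at most $2K$ labels. Put $T=(2C_0+1)\sqrt M$. Lemma 2.2(i) gives $X\ge c\|u\|-T$. If the maximizer is farther than $\Delta$ from $\mathcal A$, then also $X\le\eta\|u\|+T$. As $\eta\le c/2$, these inequalities imply $X\le3T=\tau\sqrt M$.

Every hit is therefore within $\Delta$ of $\mathcal N_i\cup\{a^k:k\in E\}$. By induction, every label of $\mathcal N_i$ is within $2i\Delta$ of some $a^k$. ∎

### 5.3 The Final Selection

**Theorem 5.2** *Let $g$ be obtained by choosing a candidate on each window of a partition $\mathcal P$. On $\Omega$, for every such choice,*

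$$\|\hat f-f\|^2\le3\|g-f\|^2+4C_1M|\mathcal P|. \tag{5.3}$$

**Proof of Theorem.** Let $(\hat{\mathcal P},\hat g)$ minimize (3.3). Scores are correct to within one, so

$$\|\hat g-f\|^2+(C_1M-1)|\hat{\mathcal P}|\le\|g-f\|^2+(C_1M+1)|\mathcal P|+2|\langle z,\hat g-g\rangle| .$$

The common refinement of the two dyadic partitions has at most $p=|\mathcal P|+|\hat{\mathcal P}|$ elements. On each of them, $\hat g-g$ lies in one of the spaces $W$. By (5.1) and the Cauchy–Schwarz inequality,

$$2|\langle z,\hat g-g\rangle|\le2C_0\sqrt{Mp}\,\|\hat g-g\|\le4C_0^2Mp+\tfrac12\|\hat g-f\|^2+\tfrac12\|g-f\|^2 .$$

Since $C_1=4C_0^2+1$, this proves (5.3) for $\hat g$. Projection onto the disc cannot increase the error, because $|f_t|\le KR_1\le N$. ∎

## 6 Upper Bounds

### 6.1 Proof of Theorem 3.2(a)

Put

$$H=R_1(1+\lambda R),\qquad m=(H^2N)^{\frac1{2s+1}},\qquad\bar m=(\lambda^2N)^{\frac1{2s+1}} .$$

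Then $H^2m^{-2s}=m/N$ and $\rho_N=\sigma^2m/N$. The ratio $m/\bar m$ lies between two positive constants depending only on $R$ and $\sigma$. By (2.2), $N^{3c_0}\le\bar m\le N/\ell_0^2$.

We examine the run whose parameter satisfies

$$M^2\nu^2\le\bar m<M^4\nu^2. \tag{6.1}$$

The bounds on $\bar m$ place this $\nu$ in the range used by the algorithm. For $N$ large we also have $m\ge M\nu^2$.

Let $L$ be the largest power of two not exceeding $c_1MN/m$, where the constant $c_1\le1$ is fixed in Lemma 6.2. Then $\ell_0\le L\le N/\nu^2$.

**Lemma 6.1** *Fix noise in $\Omega$. Among the windows of length at most $L$ there is a random set of "lost" windows, of expected cardinality at most $K\nu^2\log_2N/\ell_0$, such that each of the others has a candidate $g$ with $\|g-f\|_I^2\le CM$.*

We first deduce the theorem. Let $Y$ be the number of lost windows. Start from the partition into windows of length $L$, and repeatedly bisect any lost window longer than $\ell_0$. The resulting partition $\mathcal P$ has at most $N/L+Y$ elements.

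On those which are not lost, use the candidate of Lemma 6.1. The remaining ones have length $\ell_0$; there we use zero, with squared error at most $K^2R_1^2\ell_0$. Theorem 5.2 gives

$$\|\hat f-f\|^2\le CMN/L+C(M+R_1^2\ell_0)Y .$$

Averaging over the draws bounds this by $Cm+C(1+R_1^2)\nu^2\log N$. The second term is at most $m$ for $N$ large, because $m\ge M\nu^2$.

Outside $\Omega$ the loss is at most $4N^3$, which contributes at most $4$ to the expectation. Hence $E\|\hat f-f\|^2\le Cm$. Restoring the factor $\sigma^2$ gives (3.4). ∎

### 6.2 Approximation of Demodulated Chirps

We use the standard fact that the derivatives of order at most $n$ of a function in $\text{Hölder}^s(R)$ are bounded by $CR$.

Let $I$ be a window of length $\ell\le L$, and put $u=\ell/N$. For the $k$th component, set

$$\alpha_j=\frac{\lambda u^j\varphi_k^{(j)}(t_I/N)}{2\pi\,j!}\quad(1\le j\le n),\qquad\alpha_j=0\quad(n<j\le d).$$

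Let $a^k(I)$ be obtained by rounding each $\alpha_j$ to a nearest integer and reducing the first coordinate modulo $\ell$.

**Lemma 6.2** *If $c_1$ is small enough, then $a^k(I)\in\mathcal D(I)$, and on $I$*

$$f=\sum_{k=1}^K\Phi_{\{a^k(I)\}}\theta_k+h,\qquad\|h\|^2\le M,\qquad\sum_k\|\theta_k\|\le\sqrt N .$$

**Proof of Lemma.** Since $\lambda^3\le\lambda^2N=\bar m^{2s+1}$, (6.1) gives

$$\lambda\le(M^4\nu^2)^{(2s+1)/3}. \tag{6.2}$$

In particular $\Lambda\ge M\lambda$. For $j\ge2$ we get $|a_j^k|\le2|\alpha_j|\le CR\lambda u^j\le\Lambda u^j$, so $a^k(I)\in\mathcal D(I)$.

Use the variable $x=(t-t_I)/\ell\in[0,1]$. Let $\psi(x)$ be the remainder in the Taylor expansion of order $n$ of $\lambda\varphi_k(t/N)$ at $x=0$. Its $C^s$ norm is at most $C\lambda Ru^s$, and

$$\lambda Ru^s\le\frac H{R_1}\Big(\frac Mm\Big)^s=\frac{M^s}{R_1}\Big(\frac mN\Big)^{1/2}\longrightarrow0,$$

because $\bar m/N\le\ell_0^{-2}$ and $\ell_0\ge M^{S+1}$.

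At the sample points, the $k$th component equals $G(x)F(x)\,\mathrm e(q_{a^k}(t))$, where

$$G=\tilde A+\tilde A\,(e^{\mathbf i\psi}-1),\qquad\tilde A(x)=A_k(t/N)\,e^{\mathbf i\lambda\varphi_k(t_I/N)},\qquad F(x)=\mathrm e\Big(\sum_j\epsilon_jx^j\Big),$$

and the $\epsilon_j\in[-\frac12,\frac12]$ are the rounding errors.

The function $\tilde A$ has $C^s$ norm at most $CR_1$ and Hölder seminorm at most $R_1u^s$. As $C^s[0,1]$ is a Banach algebra, with constants uniform in $s\le S$, the function $G$ has $C^s$ norm at most $CR_1$ and seminorm at most $CHu^s$.

A cell has length $1/M$ in the variable $x$. On it, the Taylor polynomial of $G$ of degree $n$ has error at most $CH(u/M)^s\le CH(c_1/m)^s$. The Taylor polynomial of $F$ of degree $\lceil1/\delta\rceil$ has error at most $C/N$. Their product has degree at most $r$, and its coefficients in the basis (2.4) are at most $CR_1$. This defines $\theta_k$, with $\|\theta_k\|^2\le CR_1^2M$, and

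$$\|h\|^2\le CL\big(H^2m^{-2s}+R_1^2N^{-2}\big)\le Cc_1M+CR_1^2/N .$$

The lemma follows for $c_1$ small and $N$ large. ∎

The next lemma says that the labels change little across a section.

**Lemma 6.3** *Fix a section and an index $k$.*

*(i) As $I$ ranges over the windows of length at most $L$ in the section, all labels within $2K\Delta$ of $a^k(I)$ belong to the same two adjacent channels.*

*(ii) If $I,I'$ are two such windows of equal length, then $|a_2^k(I)-a_2^k(I')|\le\Gamma$.*

**Proof of Lemma.** The frequency $\alpha_1/\ell=\lambda\varphi_k'(t_I/N)/(2\pi N)$ varies by at most $CR\nu^{-(s_0-1)}$ across the section. So, for the labels in (i), $a_1/\ell$ differs modulo one from a fixed number by at most

$$\frac{2K\Delta+1}{\ell_0}+CR\nu^{-(s_0-1)}\le\frac{C(1+R)\beta}M<\frac\beta2,$$

by (2.1) and (3.2). This proves (i).

For (ii) it suffices to show that $\alpha_2$ varies by at most $1+\Lambda\nu^{-5}$. Recall that $u\le\nu^{-2}$.

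- If $s\le2$, then $\alpha_2=0$.
- If $s\ge3$, the variation is at most $CR\lambda\nu^{-5}\le\Lambda\nu^{-5}$.
- If $2<s<3$, (6.2) bounds the variation by $R\lambda\nu^{-4}\nu^{-(s-2)}\le RM^{10}\nu^{(s-4)/3}\le RM^{10}\nu^{-1/3}$. This is at most one, since $\nu\ge M^{38}$. ∎

### 6.3 Proof of Lemma 6.1

By Lemma 6.2 and Theorem 5.1(c), every label collected from a window $I$ of length at most $L$ is within $2K\Delta$ of some $a^k(I)$. By Lemma 6.3, at these lengths the list never has more than $2K$ channels, and

$$|\mathcal S|\le K(4\Gamma+4K\Delta+1)\le M\Delta\Gamma .$$

Thus no section is stopped at a length $\ell\le L$, whatever the draws.

For every window $I$ of length at most $L$, drawn or not, consider the exact pursuit in $\mathcal D(I)$. Let $U(I)\subset\{1,\dots,K\}$ be the set supplied by Theorem 5.1(a). It depends on the signal and the noise, but not on the draws. Call $I$ *lost* if some $k\in U(I)$ belongs to no $U(I')$ with $I'$ a drawn window of the same length and section.

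Suppose $I$ is not lost, and let $k\in U(I)$. Then $a^k(I')$ was collected for some such $I'$. Lemmas 6.2 and 6.3 give $a^k(I)\in\mathcal Q(I)$. We can therefore apply Theorem 5.1 to the tracking pursuit, with $E=U(I)$ and $h=f-g_{U(I)}$. Since $\|h\|_I\le C\sqrt M$, part (b) shows that the candidate has squared error at most $CM$.

It remains to count lost windows. Fix a section, a length $\ell$ and an index $k$. Among the $N/(\nu\ell)$ windows concerned, suppose $p$ have $k\in U(I)$. None of these is drawn with probability

$$\Big(1-\frac{p\nu\ell}N\Big)^{\ell_0N/(\nu^2\ell)}\le e^{-p\ell_0/\nu}.$$

The expected number lost on account of $k$ is at most $pe^{-p\ell_0/\nu}\le\nu/\ell_0$. Summing over $K$ indices, $\nu$ sections and at most $\log_2N$ lengths completes the proof. ∎

## 7 Lower Bounds

We prove Theorem 3.1 by the hypercube argument of [5, Section 7], keeping track of $R$ and $\sigma$. Let $m$ be as in Section 6.1 and put $p=\lceil m\rceil$. Then $p\to\infty$ and $N/p\to\infty$.

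Fix a smooth nonzero function $\psi\ge0$, supported in $(0,1)$, whose derivatives of orders $0,\dots,d$ are bounded by $1/2$. For $\xi\in\{0,1\}^p$, the function

$$h_\xi(x)=Rp^{-s}\sum_{i=0}^{p-1}\xi_i\,\psi(px-i)$$

belongs to $\text{Hölder}^s(R)$. For $N$ large it satisfies $0\le h_\xi\le R/2$, $|h_\xi'|\le\pi$ and $\lambda h_\xi\le1/2$.

If $\lambda R<1$, take $A=h_\xi$ and $\varphi=0$. If $\lambda R\ge1$, take $A=R$ and $\varphi=1/(2\lambda)+h_\xi$. In both cases we obtain members of $\text{Chirp}(s;\lambda,R)$.

The maps $v\mapsto\cos v$ and $v\mapsto e^{\mathbf iv}$ are bi-Lipschitz on $[1/2,1]$. Changing $\xi_i$ therefore alters only the samples with $t/N\in[i/p,(i+1)/p)$, by a vector whose squared norm is of exact order

$$R^2(1+\lambda R)^2p^{-2s}\,N/p\asymp\sigma^2 .$$

Give $\xi$ the uniform prior. The experiment splits into $p$ independent two-point Gaussian problems, each with separation of order $\sigma$ and hence with Bayes risk at least $c\sigma^2$. The minimax risk is at least $c\sigma^2p/N\ge c\rho_N$. ∎

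## 8 Discussion

### 8.1 Further Issues

Theorem 3.2 concerns orders of growth. The constants and the threshold $N_0$ produced by the proof are very large, and we make no claim about performance at practical sample sizes. We also do not know whether linear time is possible for $S\ge13/4$, or without randomization.

### 8.2 Fixed Representations

Section 8.2 of [5] asks whether a fixed tight frame could represent chirps with optimal sparsity, which would make a search for phases unnecessary. Sparsity is measured there by the ideal risk of thresholding. In that sense the answer is negative for $s>5/2$, where the minimax risk at $\lambda=N$ is polynomially smaller than $N^{-1/2}$.

**Proposition 8.1** *Let $(\phi_i)$ be a tight frame of $\mathbb C^N$ with bound one. There is a complex chirp $f$, belonging to $\mathrm{Chirp}(s;N,R)$ for every $s>1$, such that*

$$N^{-1}\sum_i\min\big(|\langle f,\phi_i\rangle|^2,1\big)\ge c_RN^{-1/2},$$

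*where $c_R>0$ depends only on $R$.*

**Proof.** Take $f_t=A\,\mathrm e(\alpha t+\alpha't^2/N)$ with a constant $0<A\le R$ and $|\alpha|,|\alpha'|\le\min(1,R)/20$. These signals lie in the stated classes. Let $\alpha$ be uniform on this interval, and let $\alpha'$ be independent with the triangular density, whose Fourier transform decays quadratically.

Enlarge the range of $\alpha$ to a full period and expand the fourth power. For any vector $\phi$, extended by zero, this gives

$$E|\langle f,\phi\rangle|^4\le C_RA^4\sum_{t,u,v}\frac{|\phi_t\phi_{t+u}\phi_{t+v}\phi_{t+u+v}|}{(1+|uv|/N)^2}.$$

By symmetry we may restrict to $|u|\le|v|$. For fixed $u$, the numerators sum to at most $\|\phi\|^4$, and the denominators are at least $(1+u^2/N)^2$. Hence $E|\langle f,\phi\rangle|^4\le C_R'A^4\sqrt N\|\phi\|^4$.

Now $\sum_i\|\phi_i\|^4\le\sum_i\|\phi_i\|^2=N$ and $\min(x,1)\ge x-x^2$. By Parseval's identity,

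$$E\sum_i\min\big(|\langle f,\phi_i\rangle|^2,1\big)\ge A^2N-C_R'A^4N^{3/2}.$$

Take $A^2$ to be a small multiple of $N^{-1/2}$. ∎

## 9 Appendix

We prove Lemma 2.2. Let $J$ be an interval of $n$ integers with first point $t_J$, and put $x=(t-t_J)/n$. For a real polynomial $q=\sum_{j=0}^d\alpha_jx^j$, define

$$|q|_J=\max\{\operatorname{dist}(\alpha_1,n\mathbb Z),|\alpha_2|,\dots,|\alpha_d|\}.$$

**Lemma 9.1** *If $dq/dt$ varies by at most $1/4$ on $[t_J,t_J+n]$, then for every subinterval $J'\subset J$,*

$$\Big|\sum_{t\in J'}\mathrm e(q(t))\Big|\le Cn\,|q|_J^{-1/d}.$$

**Proof of Lemma.** Subtract an integer multiple of $t-t_J$ so that $|\alpha_1|\le n/2$. Then $|dq/dt|\le3/4$, and consequently $|q|_J\le Cn$. We use two classical estimates.

- If $q'$ is monotone and $|q'|\le3/4$ on an interval, the sum and the integral of $\mathrm e(q)$ over that interval differ by $O(1)$ [22, Lemma 4.8].
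- The integral of $\mathrm e(\sum_j\alpha_jx^j)$ over any subinterval of $[0,1]$ has modulus at most $C(\max_{j\ge1}|\alpha_j|)^{-1/d}$ [21, Proposition 2.1].

Splitting into at most $d$ intervals on which $q'$ is monotone bounds the sum by $Cn|q|_J^{-1/d}+C$. The last term is absorbed since $|q|_J\le Cn$. ∎

The next inequality is of a known type [3, 20]. We include a proof by the ascending chain method, for which see [18].

**Lemma 9.2** *Fix $p$, $d$ and a degree $r_1$. There is a nondecreasing function $B(D)\ge1$ with the following property. Let $v=\sum_{k=1}^pP_k\,\mathrm e(\psi_k)$, where $\deg P_k\le r_1$ and the $\psi_k$ are real polynomials of degree at most $d$ with coefficients bounded by $D$. Then, on $[0,1]$, $\|v\|_{C^1}\le B(D)\|v\|_\infty$. For $n\ge4B(D)$,*

$$\|v\|_{C^1}^2\le\frac{16B(D)^3}n\sum_{i=0}^{n-1}|v(i/n)|^2. \tag{9.1}$$

**Proof of Lemma.** Let $\mathcal R$ be the ring of complex polynomials in $x$ and in the coefficients of the $\psi_k$. The $j$th derivative of $x^i\mathrm e(\psi_k)$ equals $Q_{j,k,i}\,\mathrm e(\psi_k)$ with $Q_{j,k,i}\in\mathcal R$. Put $Q_j=(Q_{j,k,i})_{k,i}\in\mathcal R^{p(r_1+1)}$.

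This module is Noetherian, so for some $l\ge2$ we have $Q_l=\sum_{j<l}c_jQ_j$ with $c_j\in\mathcal R$. It follows that $v^{(l)}=\sum_{j<l}c_jv^{(j)}$ for every choice of the $P_k$. Hence

$$\|v^{(l)}\|_\infty\le C(D)\sum_{j<l}\|v^{(j)}\|_\infty .$$

Combine this with the interpolation inequality $\sum_{j<l}\|v^{(j)}\|_\infty\le\epsilon\|v^{(l)}\|_\infty+C_\epsilon\|v\|_\infty$, taking $\epsilon=1/(2C(D))$. This gives the first claim.

Consequently $|v|\ge\|v\|_\infty/2$ on a subinterval of length $1/(2B(D))$. That subinterval contains at least $n/(4B(D))$ of the sample points, which proves (9.1). ∎

We now show that a sum of chirplets can be rewritten with amplitudes controlled by the size of the sum itself.

**Lemma 9.3** *Let $u=\sum_{k=1}^pP_k(x)\,\mathrm e(q_k(t))$ on $J$, where $\deg P_k\le r_1$, each $q_k$ is real of degree at most $d$, and each $dq_k/dt$ varies by at most $1/8$ on $[t_J,t_J+n]$. Then on $J$*

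$$u=\sum_{k=1}^pv_k(x)\,\mathrm e(q_k(t)),\qquad\|v_k\|_{C^1[0,1]}\le C(p,d,r_1)\,n^{-1/2}\|u\|_J .$$

**Proof of Lemma.** Take constants $1=D_0<D_1<\dots<D_p$, specified below. Let $\mathcal G_i$ be the graph joining $k$ and $k'$ when $|q_k-q_{k'}|_J\le D_i$. The number of connected components is nonincreasing in $i$ and lies between $1$ and $p$. So $\mathcal G_i$ and $\mathcal G_{i+1}$ have the same components for some $i<p$.

Choose a representative $k$ of each component. Every phase in the component is within $pD_i$ of $q_k$. At integer points, the component therefore contributes $u_k=v_k(x)\,\mathrm e(q_k(t))$, where $v_k$ is as in Lemma 9.2 with $D=pD_i$. Set the other $v_k$ equal to zero.

Suppose $n\ge4B(pD_p)$. Distinct representatives $k,k'$ are more than $D_{i+1}$ apart. Summation by parts, Lemma 9.1 and (9.1) give

$$|\langle u_k,u_{k'}\rangle|\le C\|v_k\|_{C^1}\|v_{k'}\|_{C^1}\,nD_{i+1}^{-1/d}\le CB(pD_i)^3D_{i+1}^{-1/d}\|u_k\|\|u_{k'}\| .$$

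Choose the constants successively so that $CB(pD_i)^3D_{i+1}^{-1/d}\le1/(2p)$ for every $i<p$. Then $\sum_k\|u_k\|^2\le2\|u\|^2$, and (9.1) gives the required bound.

For the finitely many smaller values of $n$, let $v_1$ be the polynomial interpolating $u\,\mathrm e(-q_1)$ on $J$, and let the other $v_k$ vanish. ∎

**Proof of Lemma 2.2.** By (2.3), Lemma 9.3 applies on every cell, and Lemma 9.1 applies on $I$ to the difference of the phases of two labels.

*(i)* On each cell, write $u=\sum_av_a\,\mathrm e(q_a)$ by Lemma 9.3 with $r_1=r$. By Jackson's theorem, $v_a$ is uniformly within $C\|v_a\|_{C^1}/r'$ of a polynomial of degree $r'$, with an absolute constant. For a large enough constant $r'$, we obtain $u_a\in V'(I,\{a\})$ with

$$\|u_a\|\le C\|u\|,\qquad\Big\|u-\sum_au_a\Big\|\le\tfrac12\|u\| .$$

Therefore

$$\tfrac12\|u\|^2\le\sum_a|\langle u,u_a\rangle|\le C\|u\|\max_{a\in\mathcal A}\|\Pi_au\| .$$

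*(ii)* On a cell $J$, expand both $u$ and $v$ by Lemma 9.3 with $r_1=r'$. For $a\in\mathcal A$ and $a'\in\mathcal B$ we have $|q_a-q_{a'}|_I>\Delta$. By Lemma 9.1, applied on $I$, every partial sum of $\mathrm e(q_a-q_{a'})$ has modulus at most $C\ell\Delta^{-1/d}$. Summation by parts gives

$$|\langle u,v\rangle_J|\le C\,\frac{\|u\|_J\|v\|_J}{|J|}\,\ell\Delta^{-1/d}=CM^{-1/d}\|u\|_J\|v\|_J .$$

Summing over cells and using the Cauchy–Schwarz inequality completes the proof. ∎

## References

[1] C. Anderson and M. D. Dahleh. Rapid computation of the discrete Fourier transform. *SIAM J. Sci. Comput.*, 17:913–919, 1996.

[2] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268, 2001.

[3] A. Brudnyi. A Rolle type theorem for cyclicity of zeros of families of analytic functions. arXiv:1308.2662, 2013.

[4] T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27:898–924, 1999.

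[5] E. J. Candès. *Multiscale chirplets and near-optimal recovery of chirps.* Technical report, California Institute of Technology, 2002.

[6] E. J. Candès, P. R. Charlton, and H. Helgason. Detecting highly oscillatory signals by chirplet path pursuit. *Appl. Comput. Harmon. Anal.*, 24:14–40, 2008.

[7] É. Chassande-Mottin and A. Pai. Best chirplet chain: near-optimal detection of gravitational wave chirps. *Phys. Rev. D*, 73:042003, 2006.

[8] X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In *Proc. 57th IEEE FOCS*, 2016.

[9] Z. Chen and H.-T. Wu. Disentangling modes with crossover instantaneous frequencies by synchrosqueezed chirplet transforms, from theory to application. arXiv:2112.01857, 2021.

[10] C. K. Chui, Q. Jiang, L. Li, and J. Lu. Time-scale-chirp_rate operator for recovery of non-stationary signal components with crossover instantaneous frequency curves. arXiv:2012.14010, 2020.

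[11] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[12] R. R. Coifman and M. V. Wickerhauser. Entropy-based algorithms for best basis selection. *IEEE Trans. Inform. Theory*, 38:713–718, 1992.

[13] A. Fannjiang and W. Liao. Coherence pattern-guided compressive sensing with unresolved grids. *SIAM J. Imaging Sci.*, 5:179–202, 2012.

[14] P. Hall, G. Kerkyacharian, and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26:922–942, 1998.

[15] H. Helgason. *Nonparametric Detection and Estimation of Highly Oscillatory Signals.* PhD thesis, California Institute of Technology, 2008.

[16] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals of unknown local structure, II. arXiv:0903.0913, 2009.

[17] S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 41:3397–3415, 1993.

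[18] D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier*, 49:563–609, 1999.

[19] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

[20] N. Roytwarf and Y. Yomdin. Bernstein classes. *Ann. Inst. Fourier*, 47:825–858, 1997.

[21] E. M. Stein and S. Wainger. Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.*, 8:789–800, 2001.

[22] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function.* Oxford University Press, 2nd edition, 1986.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599, 1999.
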